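\documentclass[10pt, journal, onecolumn, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\begin{document}

\title{Incompatibility of Optimal Compression and Reliable Classification by the Bayes Code: Converse and Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two training sequences are emitted by two unknown sources, and a test sequence has to be attributed to one of them. The Bayes rule selects the training sequence after which the Bayes code describes the test sequence more briefly. Earlier analyses of its error probability fix a finite-dimensional model. This study shows that when the memory of the sources is unknown, good compression and good classification are in conflict. i) For every prior on stationary sources whose Bayes code attains Rissanen's redundancy bound on all tree sources, the conditional error probability has exponent zero, even for two coins. A positive exponent forces the coefficient of the logarithmic redundancy to grow like the mixing time of the source, and we construct a prior showing that this is the correct price up to logarithmic factors. ii) For context-tree weighting of unbounded depth, the true error probability has exponent zero for every pair of memoryless sources with full support. iii) For every ratio of training length to test length, there are two binary finite-state sources, told apart by a single word of length nine, for which context-tree weighting almost surely attributes long test sequences of the first source to the second.
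\end{abstract}

\section{Introduction}
\subsection{Problem Setup}
Fix an alphabet ${\cal A}=\{0,\ldots,q-1\}$ with $q\ge2$ and two distinct stationary ergodic sources $P_1,P_2$ on it. We observe a training sequence ${\bm y}_1\in{\cal A}^N$ from $P_1$, a training sequence ${\bm y}_2\in{\cal A}^N$ from $P_2$, and a test sequence ${\bm x}\in{\cal A}^n$ from one of the two. Here $N=\lceil\alpha n\rceil$ for a constant $\alpha>0$, and the sequences are initial segments of three independent infinite realizations. Neither the sources nor their memory lengths are known.

The Bayesian solution puts a prior on sources and compares the two conditional codeword lengths of ${\bm x}$ under the resulting Bayes code. This leads to the following question:

{\it Does a Bayes code that compresses optimally also classify reliably?}

\subsection{Related Work}
The Neyman--Pearson version of the problem was studied in \cite{Gutman}, \cite{Zhou}, \cite{Ziv}. Merhav and Ziv \cite{Merhav} analyzed the Bayesian version for Markov sources of known order. Saito and Matsushima \cite{Saito}, whose paper is our starting point, proposed to derive the error probability of the Bayes rule from the codeword lengths of the Bayes code. They worked with finite-dimensional memoryless models (see also Remark \ref{RemChernoff}).

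When the memory is unknown, the standard Bayes code is the mixture over context trees \cite{Matsushima}, \cite{WST}, \cite{Willems}. It attains Rissanen's lower bound \cite{Rissanen} on all tree sources at once, and its statistical behavior at bounded depth is well understood \cite{Kontoyiannis}. Universal codes are also widely used as classifiers (see, e.g., \cite{Begleiter}, \cite{Benedetto}, \cite{ZivMerhav}). Without any code, a comparison of word frequencies classifies every pair of ergodic sources consistently \cite{Ryabko}.

The negative results closest to ours are the following. Asadi et al.\ \cite{Asadi} emphasized that slow mixing obstructs estimation but not compression. Csisz\'ar and Shields \cite{CS} showed that order estimation by the Krichevsky--Trofimov mixture is inconsistent for a fair coin. Gr\"unwald and Langford \cite{GL} showed that Bayesian learning from labeled examples can be inconsistent under misspecification. We know of no earlier bound on the redundancy that a Bayes code must pay in order to classify, and of no example in which the context-tree Bayes rule fails.

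\subsection{Contribution}
We answer the question in the negative, in three senses.

First, we prove a converse for {\it all} priors on stationary sources (Theorem \ref{Converse}). If the conditional error probability of \cite{Merhav}, \cite{Saito} has a positive exponent for even one pair of positive Markov sources, then on some tree sources the redundancy coefficient is exponential in the number of parameters and almost linear in the mixing time. Theorem \ref{Direct} gives a prior that classifies all such pairs exponentially well and pays only a little more.

Second, for the context-tree Bayes code the true error probability has exponent zero already for memoryless sources (Theorem \ref{Memoryless}).

Third, for finite-state sources this code is not even consistent as a classifier. It can select the wrong class almost surely, with posterior odds tending to infinity (Theorem \ref{Wrong}).

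\subsection{Organization}
Section \ref{Formulation} defines the Bayes rule and two notions of error. Section \ref{Pre} collects facts about the Bayes code. Section \ref{Main} proves the trade-off between redundancy and classification. Sections \ref{CTW} and \ref{Example} treat the context-tree code. Longer estimates are deferred to the appendices.

\section{Formulation of the Bayes Rule and Its Error Probabilities} \label{Formulation}
Let $H_i$ be the hypothesis that ${\bm x}$ comes from $P_i$, with prior probability $\pi_i\in(0,1)$, and put ${\cal D}:=\{{\bm y}_1,{\bm y}_2\}$. For a prior $\mu$ on a family $\{P_\theta\}$ of sources, define
\begin{align}
Q_\mu({\bm y}):=\int P_\theta({\bm y})\,\mu(d\theta),\quad
Q_\mu({\bm x},{\bm y}):=\int P_\theta({\bm x})P_\theta({\bm y})\,\mu(d\theta),\quad
Q_\mu({\bm x}|{\bm y}):=\frac{Q_\mu({\bm x},{\bm y})}{Q_\mu({\bm y})}.
\end{align}
The Bayes code has codeword length $-\ln Q_\mu({\bm y})$, which we assume to be finite for every word. As in \cite{Saito}, the two classes may have different priors $\mu$ and $\nu$.

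\begin{defi}
The Bayes rule $\Lambda^*$ accepts $H_1$ if $\pi_1Q_\mu({\bm x}|{\bm y}_1)\ge\pi_2Q_\nu({\bm x}|{\bm y}_2)$, and $H_2$ otherwise. Its {\it conditional error probability} is
\begin{align}
P_{\Lambda^*}(e|{\cal D}):=\sum_{{\bm x}\in{\cal A}^n}\min\{\pi_1Q_\mu({\bm x}|{\bm y}_1),\ \pi_2Q_\nu({\bm x}|{\bm y}_2)\}. \label{Pe}
\end{align}
Its {\it true error probability} $\beta_i(n)$ is the probability under $H_i$, over all three sequences, that $\Lambda^*$ rejects $H_i$.
\end{defi}

The quantity (\ref{Pe}) is the one studied in \cite{Merhav}, \cite{Saito}. It is the error probability according to the posterior, whereas $\beta_i(n)$ is computed under the actual sources.

\begin{rem} \label{RemChernoff}
Theorem 1 of \cite{Saito} states that, in a memoryless parametric model, the exponent of (\ref{Pe}) is at least the Chernoff information for every $\alpha$. This cannot hold in general. For the Bernoulli model with uniform priors, $Q_\mu({\bm x}|{\bm y})\ge Q_\mu({\bm x},{\bm y})\ge2^{-n-N}/(n+N+1)$ for all ${\bm x}$, so the exponent is at most $\alpha\ln2$. The expansion of $Q_\mu({\bm x}|{\bm y})$ used there is not valid for atypical ${\bm x}$. We do not rely on it.
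\end{rem}

\section{Preliminary: Bayes Code for Tree Sources} \label{Pre}
\subsection{Redundancy and Mixing Time}
A past is written with its most recent letter on the right. A {\it tree rooted at} a word $s$ is grown from $s$ by finitely many steps, each of which gives a leaf $t$ the $q$ children $at$, $a\in{\cal A}$. The root is the empty word unless stated otherwise, and $|T|$ is the number of nodes.

Let ${\cal M}_T$ be the set of stationary sources in which the law of the next letter is strictly positive and depends only on the leaf of $T$ that is a suffix of the past. It is an open subset of $\mathbb{R}^{d_T}$, where $d_T$ is $q-1$ times the number of leaves. We call the members of $\bigcup_T{\cal M}_T$ {\it positive Markov sources}. The redundancy and its coefficient are
\begin{align}
{\sf R}_m(S):=\sum_{{\bm z}\in{\cal A}^m}S({\bm z})\ln\frac{S({\bm z})}{Q_\mu({\bm z})},\qquad
\rho_\mu(S):=\limsup_{m\to\infty}\frac{{\sf R}_m(S)}{\ln m}.
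\end{align}
Rissanen's bound \cite{Rissanen} is $\rho_\mu(S)\ge d_T/2$ for almost every $S\in{\cal M}_T$. A mixture of uniform priors on the sets ${\cal M}_T$ attains it for all $T$.

If $S\in{\cal M}_T$ and $T$ has depth $k$ (take $k=1$ for depth zero), the last $k$ letters form a Markov chain. The {\it mixing time} $\tau(S)\ge k$ is the least number of steps after which the laws of this chain from any two initial states are within total variation distance $1/2$. After $2\tau(S)$ steps the distance is at most $1/4$. Hence $\tau(S')\le2\tau(S)$ for all $S'\in{\cal M}_T$ near $S$.

\begin{lem}[Paulin \cite{Paulin}] \label{Conc}
There is an absolute constant $c_0>0$ with the following property. Let $V_1,\ldots,V_m$ be a Markov chain with any initial law and mixing time at most $t$. If a function $F=F(V_1,\ldots,V_m)$ changes by at most $b$ when one argument is changed, then $\mathbb{P}[|F-\mathbb{E}F|\ge u]\le2\exp\{-c_0u^2/(tmb^2)\}$.
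\end{lem}

\subsection{Context-Tree Bayes Code}
Fix $g\in(0,1)$ and $\gamma>0$. Starting from the empty word, split each node independently with probability $g$, with no bound on the depth. Give each leaf an independent ${\rm Dirichlet}(\gamma,\ldots,\gamma)$ law for the next letter, and start every sequence from the all-zero past. This defines the context-tree prior. The case $q=2$, $g=\gamma=1/2$ is context-tree weighting \cite{WST}, \cite{Willems}.

Each position of a sequence yields an {\it observation}, which consists of its past and its letter, called the {\it label}. An observation is {\it at} $s$ if its past ends with $s$. We write ${\bm y}\cup{\bm x}$ for the multiset of observations of both sequences.

For a multiset of observations, let $n_s$ be the number at $s$, of which $n_s(a)$ have label $a$. Let $E_s$ be the Dirichlet average of $\prod_ap(a)^{n_s(a)}$, and $\hat E_s$ its maximum over $p$. Let $W_s$ be the mixture probability of these labels when the random tree is started at $s$. Then
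\begin{align}
W_s=(1-g)E_s+g\prod_aW_{as}=(1+R_s)\,g\prod_aW_{as},\qquad R_s:=\frac{(1-g)E_s}{g\prod_aW_{as}}. \label{Rec}
\end{align}
Put $L_s:=-\ln W_s$ and
\begin{align}
I_s({\bm y}):=L_s({\bm y}\cup{\bm x})-L_s({\bm y}).
\end{align}
At the empty word, this is the conditional codeword length $\ell({\bm x}|{\bm y}):=-\ln Q_\mu({\bm x}|{\bm y})$. A node is {\it pure} if all its labels agree. The next lemma is proved in Appendix \ref{a1}.

\begin{lem} \label{Tree}
There is a constant $C=C(q,g,\gamma)$ for which the following hold. Here $T$ is any tree rooted at $s$, and $t$ runs over its leaves.
\begin{itemize}
\item[$1)$] $(n_s+1)^{-C}\hat E_s\le E_s\le\hat E_s$.
\item[$2)$] One more observation at $s$ increases $L_s$ by an amount in $[0,C\ln(n_s+2)]$.
\item[$3)$] $\ln(1+R_s)\le C\ln(n_s+2)$ and $|L_s-\sum_tL_t|\le C|T|\ln(n_s+2)$.
\item[$4)$] $L_s\le C|T|+\sum_t\{C\ln(n_t+1)-\sum_an_t(a)\ln p_t(a)\}$ for any distributions $p_t$.
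\item[$5)$] If $s$ is pure, then $W_s\le E_s=f(n_s)$, where $f(i):=\prod_{j=0}^{i-1}\frac{j+\gamma}{j+q\gamma}$. With $\kappa:=(q-1)\gamma$, we have $C^{-1}\le(i+1)^\kappa f(i)\le C$.
\item[$6)$] Suppose that observations are added one at a time, each being selected on the basis of its past, and that the $i$th label $a_i$ has conditional law $p_i$. With probability at least $1-n^{-2}$, the sum $\sum_tL_t$ increases by at least $-\sum_i\ln p_i(a_i)-2\ln n$.
\end{itemize}
\end{lem}

\section{Lower and Upper Bounds of the Redundancy Needed for Classification} \label{Main}
We begin with the converse. Its only assumption on the priors is stationarity of the sources they charge.

\begin{theorem} \label{Converse}
Let $\mu$ and $\nu$ be priors on stationary sources. Suppose that, for some $\alpha>0$ and some positive Markov sources $P_1,P_2$,
\begin{align}
\limsup_{n\to\infty}-\frac1n\ln P_{\Lambda^*}(e|{\cal D})>0 \label{Pos}
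\end{align}
with positive probability. Then for one of the two priors, say $\mu$, there are $c>0$, trees $T_k$ with $d_{T_k}\to\infty$, and nonempty open sets ${\cal U}_k\subset{\cal M}_{T_k}$ on which $\tau\ge k$, such that
\begin{align}
\rho_\mu(S)\ge\max\left\{e^{c\,d_{T_k}},\ \frac{c\,\tau(S)}{\ln\tau(S)}\right\}\quad\text{for all large $k$ and all }S\in{\cal U}_k. \label{Price}
\end{align}
\end{theorem}

\begin{IEEEproof}
Keep only the term ${\bm x}=0^n$ in (\ref{Pe}). By (\ref{Pos}), after possibly exchanging the classes, there is ${\sf E}>0$ such that $Q_\mu(0^n|{\bm y}_1)\le e^{-{\sf E}n}$ infinitely often with positive probability. Write $P=P_1$. Let $k_0\ge1$ bound its order, and let $p<1$ be its largest transition probability.

{\it A source with long runs.} For large $k$ put $\epsilon:=kp^k$. Let $T_k$ be the smallest tree that contains $0^k$ and all words of length $k_0$, so that $d_{T_k}=O(k)$. Let $S_k\in{\cal M}_{T_k}$ have the transitions of $P$, except that after $0^k$ it emits $0$ with probability $1-\epsilon$ and follows $P$ otherwise. Let ${\cal U}_k$ be an open neighborhood of $S_k$ on which $\tau\le2\tau(S_k)$ and each transition probability is at least $e^{-\epsilon}$ times that of $S_k$.

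We claim that $\tau(S_k)=O(1/\epsilon)$. Start from any past, and let $a_t$ be the probability that the state at time $t$ is $0^k$. For $t\ge k$ we have $a_{t+1}\le(1-(1-p)\epsilon)a_t+p^k$, so $a_t\le1/2$ at a fixed time $t=O(1/\epsilon)$. From every other state, the word $1^{k_0}$ follows with probability bounded below independently of $k$. After that word the future does not depend on the earlier past. Thus any two initial states give laws with a constant overlap at time $t+k_0+k$, which proves the claim.

{\it A likely event under $S$.} Let $V({\bm y})$ be the number of occurrences of $0^k$ in ${\bm y}$, and define
\begin{align}
{\cal Y}_n:=\{{\bm y}\in{\cal A}^N:V({\bm y})\le\epsilon N,\ Q_\mu(0^n|{\bm y})\le e^{-{\sf E}n}\}.
\end{align}
For $S\in{\cal U}_k$, ${\bm y}\in{\cal Y}_n$, any past, and large $n$, a comparison of transition probabilities gives
\begin{align}
S({\bm y}0^n|\text{past})\ge c_kP({\bm y})\,\epsilon^{V({\bm y})}(1-\epsilon)^ne^{-\epsilon(N+n)}\ge P({\bm y})e^{-\eta n},\qquad\eta:=C_0\,\epsilon\ln\frac1\epsilon. \label{Window}
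\end{align}
Here $c_k>0$ accounts for the first $k$ letters of ${\bm y}$ and of $0^n$, and $C_0$ depends only on $\alpha$.

Since $\mathbb{E}_PV\le p^kN$, Lemma \ref{Conc} shows that $P[V>\epsilon N]$ is summable in $n$. The Borel--Cantelli lemma then gives $\sum_nP({\cal Y}_n)=\infty$. In particular $P({\cal Y}_n)\ge e^{-\eta n}$ for infinitely many $n$. For such $n$, put $m:=(N+n)\lceil e^{2\eta n}\rceil$. Let ${\cal G}\subset{\cal A}^m$ consist of the words that contain both $0^n$ and a member of ${\cal Y}_n$ as subwords. Applying (\ref{Window}) to consecutive windows of length $N+n$ yields $S({\cal G})\ge1-e^{-1}>1/2$.

{\it The same event is unlikely under the code.} For a stationary source $P_\theta$, the union bound gives
\begin{align}
P_\theta({\cal G})\le m\min\{P_\theta({\cal Y}_n),P_\theta(0^n)\}\le m\sqrt{P_\theta({\cal Y}_n)P_\theta(0^n)}.
\end{align}
By Jensen's inequality and the definition of ${\cal Y}_n$,
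\begin{align}
Q_\mu({\cal G})\le m\Big(\sum_{{\bm y}\in{\cal Y}_n}Q_\mu(0^n,{\bm y})\Big)^{1/2}\le me^{-{\sf E}n/2}.
\end{align}
The data processing inequality now gives
\begin{align}
{\sf R}_m(S)\ge S({\cal G})\ln\frac1{Q_\mu({\cal G})}-\ln2\ge\frac{{\sf E}n}4-\frac{\ln m}2-\ln2.
\end{align}
As $\ln m\sim2\eta n$, we obtain $\rho_\mu(S)\ge{\sf E}/(8\eta)-1/2$. This implies (\ref{Price}), because $\eta=O(k^2p^k)$, $d_{T_k}=O(k)$, and $k\le\tau(S)=O(1/\epsilon)$.
\end{IEEEproof}

\begin{cor}
Let $\mu,\nu$ be priors on stationary sources whose Bayes codes attain Rissanen's coefficient $d_T/2$, or any fixed polynomial in $d_T$, almost everywhere on every ${\cal M}_T$. Then $P_{\Lambda^*}(e|{\cal D})=e^{-o(n)}$ almost surely, for every $\alpha$ and every pair of positive Markov sources.
\end{cor}

The dependence on the mixing time in (\ref{Price}) cannot be improved by more than a factor of order $\ln^2\tau$.

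\begin{theorem} \label{Direct}
There are an absolute constant $C$ and a prior $\mu$ on stationary sources such that
\begin{align}
\rho_\mu(S)\le\frac{d_T}2+C\tau(S)\ln(\tau(S)+1)\quad\text{for all $T$ and all }S\in{\cal M}_T, \label{Red}
\end{align}
and the following holds with $\nu=\mu$. For every $\alpha>0$ and all distinct positive Markov sources $P_1,P_2$, there is $c>0$ such that $\beta_1(n),\beta_2(n)\le e^{-cn}$ for large $n$, and almost surely $P_{\Lambda^*}(e|{\cal D})\le e^{-cn}$ for large $n$.
\end{theorem}

\begin{IEEEproof}
We use the distributional distance, as in \cite{Ryabko}. Let $\Delta(P,P')$ be the sum over $k\ge1$ of $2^{-k}$ times the total variation distance between the $k$-letter marginals. Let $\hat P_{\bm z}$ be the stationary law of the periodic repetition of ${\bm z}$.

Changing one letter of ${\bm z}\in{\cal A}^m$ changes $\Delta(\hat P_{\bm z},S)$ by at most $2/m$. Lemma \ref{Conc}, applied to word frequencies, shows that the mean of this distance under $S$ tends to zero uniformly over $\tau(S)\le t$ and over the past. Applying the lemma again, we find an absolute $c_1>0$ such that
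\begin{align}
S[\Delta(\hat P_{Z^m},S)>\delta\,|\,\text{past}]\le2e^{-c_1\delta^2m/t}\quad\text{if }\tau(S)\le t,\ m\ge m_0(t,\delta). \label{Dev}
\end{align}

{\it The prior.} Put $\delta_t:=(\ln(t+2))^{-1/2}$. Choose $B_t\ge2t$ so that (\ref{Dev}) with $\delta=\delta_t$ gives the bound $1/8$ for all $m\ge B_t$. Consider $\theta=(T,S,t,B)$ with $S\in{\cal M}_T$ and integers $t\ge\tau(S)$, $B\ge B_t$. Generate successive blocks ${\bm b}\in{\cal A}^B$ from $S$ given the past, {\it conditioned} on $\Delta(\hat P_{\bm b},S)\le\delta_t$.

The conditioning moves the law of a block by at most $1/8$ in total variation. Hence the laws of the final state of a block, from any two initial states, are within $1/4+2/8=1/2$. The chain of blocks therefore has mixing time at most $2$. Let $P_\theta$ be its stationary version with a uniformly random shift in $\{0,\ldots,B-1\}$.

Take positive weights $w_T$ with sum one. Let $\mu$ have density $w_T2^{-t}e^{-B}$ with respect to the uniform law of $S$ on ${\cal M}_T$, on the admissible $\theta$. The remaining mass, which exceeds $1/2$, goes to the uniform memoryless source. Write $Q=Q_\mu$. Appendix \ref{a2} shows that for every $\delta>0$ there is $c_2>0$ such that, for large $n$,
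\begin{align}
Q\{({\bm x},{\bm y})\in{\cal A}^n\times{\cal A}^N:\Delta(\hat P_{\bm x},\hat P_{\bm y})>\delta\}\le e^{-c_2n}. \label{Far}
\end{align}

{\it Redundancy.} Fix $S\in{\cal M}_T$ and $t=2\tau(S)$. Call a word {\it regular} if it is a concatenation of $B$-blocks ${\bm b}$ with $\Delta(\hat P_{\bm b},S)\le\delta_t/2$. All $S'$ near $S$ satisfy $\tau(S')\le t$ and $\Delta(S,S')\le\delta_t/2$. For these $S'$ and regular ${\bm z}$,
\begin{align}
P_{(T,S',t,B)}({\bm z})\ge c_SS'({\bm z})/B, \label{Low}
\end{align}
where $c_S>0$ accounts for the initial state.

Given a large $m$, take $B=\lceil8t\ln m/(c_1\delta_t^2)\rceil$, and let ${\bm z}\sim S$ have length $B\lceil m/B\rceil$. Lengthening the word can only increase the redundancy. By (\ref{Dev}), ${\bm z}$ is irregular with probability $O(1/m)$. This case contributes $O(1)$, since $Q({\bm z})\ge q^{-|{\bm z}|}/2$. For regular ${\bm z}$, integrate (\ref{Low}) over the ball of radius $m^{-1/2}$ around $S$. Jensen's inequality gives
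\begin{align}
\ln\frac{S({\bm z})}{Q({\bm z})}\le B+\ln B+\frac{d_T}2\ln m+O(1)+\mathop{\rm avg}_{S'}\ln\frac{S({\bm z})}{S'({\bm z})}.
\end{align}
The last term has mean $O(1)$ and is always $O(\sqrt m)$ in absolute value, so its contribution on regular words is $O(1)$. This proves (\ref{Red}).

{\it Classification.} This step follows the usual proof of posterior consistency \cite{Schwartz}. Put $\delta=\Delta(P_1,P_2)/4$, let ${\cal F}$ be the set in (\ref{Far}), and let $\zeta=c_2/10$. Under $H_1$, the following hold for $i=1,2$ outside an event of exponentially small probability:
\begin{itemize}
\item[a)] $\Delta(\hat P_{{\bm y}_i},P_i)<\delta$ and $\Delta(\hat P_{\bm x},P_1)<\delta$;
\item[b)] $Q({\bm y}_i)\ge e^{-\zeta n}P_i({\bm y}_i)$ and $Q({\bm x},{\bm y}_1)\ge e^{-\zeta n}P_1({\bm x})P_1({\bm y}_1)$;
\item[c)] $Q({\bm y}_1)\le e^{\zeta n}P_1({\bm y}_1)$ and $Q({\bm x},{\bm y}_2)1_{\cal F}({\bm x},{\bm y}_2)\le e^{-9\zeta n}P_1({\bm x})P_2({\bm y}_2)$;
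\item[d)] $\sum_{{\bm x}'}Q({\bm x}',{\bm y}_i)1_{\cal F}({\bm x}',{\bm y}_i)\le e^{-9\zeta n}P_i({\bm y}_i)$.
\end{itemize}
Item a) is (\ref{Dev}). Items c) and d) follow from Markov's inequality and (\ref{Far}). For b), take $B=\lceil\zeta'n\rceil$ and extend each sequence along its realization to a multiple of $B$. The extensions are regular except with exponentially small probability. Integrating (\ref{Low}) over a ball of radius $n^{-1/2}$ loses a factor $e^{-O(B+\sqrt n)}$, which gives b) if $\zeta'$ is small.

By a), $({\bm x},{\bm y}_2)\in{\cal F}$. Hence $Q({\bm x}|{\bm y}_1)\ge e^{-2\zeta n}P_1({\bm x})$ and $Q({\bm x}|{\bm y}_2)\le e^{-8\zeta n}P_1({\bm x})$, so $\Lambda^*$ is correct for large $n$. The case $H_2$ is symmetric. Again by a), every ${\bm x}'$ satisfies $({\bm x}',{\bm y}_i)\in{\cal F}$ for some $i$. Thus b) and d) give $P_{\Lambda^*}(e|{\cal D})\le e^{-8\zeta n}$, and the Borel--Cantelli lemma completes the proof.
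\end{IEEEproof}

\begin{rem}
Theorem \ref{Converse} concerns the conditional error probability. We do not claim that the true error probability is subexponential for every prior with optimal redundancy. The next two sections prove such a failure, and a stronger one, for the context-tree prior.
\end{rem}

\section{True Error Probability of the Context-Tree Bayes Code} \label{CTW}
From now on $\mu=\nu$ is the context-tree prior, with arbitrary $q$, $g$, and $\gamma$.\footnote{Because of the fixed initial past, Theorem \ref{Converse} does not apply literally to this prior, but the exponent of (\ref{Pe}) is zero here too. For a suitable $D=O(\ln n)$, a sample ${\bm y}$ of a positive Markov source almost surely contains no run $1^D$ for large $n$. Lemma \ref{Tree}, applied to the smallest tree with leaf $1^D$, then gives $\ell(1^n|{\bm y})=O(\ln^2n)$.}

\begin{theorem} \label{Memoryless}
Let $P_1\ne P_2$ be memoryless sources with full support, and let $\alpha>0$. There is $a<1$ such that $\beta_1(n),\beta_2(n)\ge\exp(-n^a)$ for all large $n$.
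\end{theorem}

\begin{IEEEproof}
We treat $\beta_1$. Put $k:=\lfloor\frac12\log_qn\rfloor$ and $b_0:=\sum_{z\in{\cal A}}\sqrt{P_1(z)P_2(z)}<1$. Choose $1/2<a_0<a_1<a<1$ with $nb_0^k=o(n^{a_0})$, and put $m:=\lceil n^{a_1}\rceil$. Choose $D>k$ of order $\ln n$ so that, with probability tending to one, samples of length $n+N$ from the two sources contain no run $0^D$. For $v\in\{0,1\}^m$, let
\begin{align}
\Pi:=0^D1v_11\ 0^D1v_21\ \cdots\ 0^D1v_m1.
\end{align}
We shall fix $v$ and an integer $1\le j\le\lceil\ln^3n\rceil$, and condition on the event that ${\bm x}$ begins with $\Pi$ and ${\bm y}_2$ begins with $j$ copies of $\Pi$. This event has probability at least $\exp\{-O(m\ln^4n)\}$. It suffices to show that, given this event, $\Lambda^*$ errs with probability tending to one.

Call the words $0^D$, $0^D1$, $0^D1b$, and $0^D1b10^i$ ($b\in\{0,1\}$, $0\le i<D$) {\it special}. None is a suffix of another. Take the smallest tree that has them as leaves and contains all words of length $k$. It has $O(\sqrt n)$ nodes. By Lemma \ref{Tree}-3), $\ell({\bm x}|{\bm y}_i)$ equals the sum of $I_s({\bm y}_i)$ over its leaves, up to $O(\sqrt n\ln n)$.

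Delete the first $3D$ observations of each sequence and the first $3D$ after each prescribed prefix. Also delete the observations of $v_1,\ldots,v_{2h}$ in each copy of $\Pi$, where $h:=\lceil3\log_2m\rceil$. By Lemma \ref{Tree}-2), the effect is at most polylogarithmic. With probability tending to one, the special leaves now hold exactly the remaining observations of the prefixes.

At a leaf $s$ that is not special, use Lemma \ref{Tree}-4) with $p_s=P_1$ or $P_2$, whichever gives the last $k$ letters of $s$ the larger probability. The expected number of observations that receive the wrong law is at most $(n+N)b_0^k$, and each costs $O(1)$. This bounds $\sum_sL_s({\bm y}_2\cup{\bm x})$ from above. Lemma \ref{Tree}-6) bounds $\sum_sL_s({\bm y}_2)$ and $\sum_sI_s({\bm y}_1)$ from below. So these leaves satisfy $\sum_s\{I_s({\bm y}_2)-I_s({\bm y}_1)\}\le n^{a_0}$ with probability tending to one. The special leaves other than $0^D1$ are pure and contribute $O(\ln^2n)$.

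It remains to consider $s=0^D1$, whose labels are the bits of $v$. Fix $v$ so that its subwords of length $h$ are distinct and $I_s({\bm y}_1)=L_s({\bm x})\ge m/2$. A uniformly random $v$ has both properties with probability tending to one, by the union bound and Lemma \ref{Tree}-6).

Put $H:=h(D+3)$, and suppose that the data contain $j$ copies of $\Pi$. Each nonempty node $H$ levels below $s$ holds the $j$ observations of one bit $v_i$. Their pasts agree for $H$ further levels, so (\ref{Rec}) and Lemma \ref{Tree}-5) give $(1-g^H)f(j)\le W\le f(j)$ at that node. Let $F(j)\ge0$ be the value of $L_s$ computed from (\ref{Rec}) with $W=f(j)$ at these nodes. Since $mg^H\to0$, we have $L_s=F(j)+o(1)$, however the copies are divided between the sequences.

Lemma \ref{Tree}-4) gives $F(j)=O(m\ln^2n)$ for $j\le\lceil\ln^3n\rceil+1$. Hence some $j\le\lceil\ln^3n\rceil$ has $F(j+1)-F(j)=o(m)$, and for this $j$ we get $I_s({\bm y}_2)=o(m)$. Altogether $\ell({\bm x}|{\bm y}_1)-\ell({\bm x}|{\bm y}_2)\ge m/2-o(m)$, so $\Lambda^*$ accepts $H_2$.
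\end{IEEEproof}

\section{Example of Almost Sure Misclassification} \label{Example}
In Theorem \ref{Memoryless} an atypical event misleads the rule. For finite-state sources, that is, functions of stationary irreducible finite Markov chains, typical data can do so.

\begin{theorem} \label{Wrong}
For all $q\ge2$, $g\in(0,1)$, $\gamma>0$, and $\alpha>0$, there are finite-state sources $P_1,P_2$ on the letters $0,1$ and a constant $c>0$ with the following properties. One word of length nine has positive frequency under $P_1$ and never occurs under $P_2$. Nevertheless, under $H_1$, almost surely
\begin{align}
\ell({\bm x}|{\bm y}_1)-\ell({\bm x}|{\bm y}_2)\ge c\,n^{\log_32}\quad\text{for all large }n.
\end{align}
In particular $\beta_1(n)\to1$ for every choice of $\pi_1,\pi_2$.
\end{theorem}

The two sources will produce the same kind of sentences, but the first one pauses after each. Thus ${\bm y}_2$ teaches the code more about sentences than ${\bm y}_1$ does. It also misleads the code about pauses, but long contexts repair most of that damage.

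\begin{IEEEproof}
{\it The sources.} We use five {\it tokens}:
\begin{align}
\bar0=111100000,\quad\bar1=111100001,\quad\langle\,=111100100,\quad\rangle=111101000,\quad\square=111101100.
\end{align}
In a concatenation of tokens, $11110$ occurs exactly at the beginnings of tokens. For a binary word $u$, let $\bar u$ be its encoding by the {\it data tokens} $\bar0,\bar1$. Let $h$ be a large integer, $r:=3^h$, and $\omega:=3^{h^2}$. A {\it sentence} is
\begin{align}
\bar u\,\langle\,\bar w\,\rangle\,\bar u,
\end{align}
where the {\it key} $u$ is uniform on $\{0,1\}^r$ and, independently, the {\it body} is the binary word $w$ with probability $3^{-|w|-1}$. A sentence has $2r+4$ tokens on average.

The source $P_2$ emits independent sentences one after another. The source $P_1$ does the same, but follows each sentence by $(\omega-1)(2r+4)$ copies of $\square$. Each needs to remember only the key and a bounded amount of positional information, so both are finite-state. We take their stationary versions. The word $\square$ occurs only under $P_1$.

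Below, $C$ and $c$ depend only on $q,g,\gamma,\alpha$, while $O(\cdot)$ may also depend on $h$. A term $o_h(1)$ is independent of $n$ and vanishes as $h\to\infty$. We say ``w.h.p.'' for probability $1-O(n^{-2})$ at fixed $h$.

{\it Decomposition.} For $1\le j\le r$, the words $\rangle\,\bar u_1\cdots\bar u_{j-1}11110000$ are the {\it $j$-anchors}. The label at such a word is the repeated key bit $u_j$. The words $\rangle\,\bar u\,11110$ are the {\it end anchors}. There the label is $1$ under $P_1$ and $0$ under $P_2$. No anchor is a suffix of another.

Let $D:=9\omega(2r+4)$, and call a word of length $D$ {\it ordinary} if it ends with no anchor. The anchors and the ordinary words are the leaves of a tree that does not depend on $n$. By Lemma \ref{Tree}-3), $\ell({\bm x}|{\bm y}_i)=\sum_sI_s({\bm y}_i)+O(\ln n)$, where $s$ runs over these leaves.

In each realization, number the sentences that begin at a positive time by $0,1,2,\ldots$; they are i.i.d. A sentence is {\it retained} if its number is positive and it lies in the observed sequence together with the next token. At the anchors we delete the observations of all other sentences. At ordinary leaves we delete those among the first $D$ of each sequence. By Lemma \ref{Tree}-2), the effect is $O(\ln n)$.

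The last $D$ letters determine the position in the current token. They also determine whether the source is in a body, or else its exact position in a key or a pause. Indeed, it suffices to count tokens from the last non-data token or from the beginning of the pause, and a window without a complete non-data token ends in a body. So at an ordinary leaf $s$ the next letter has a conditional law $p_s$ that depends neither on the earlier past nor on the source. Apply Lemma \ref{Tree}-4) with these laws to ${\bm y}_2\cup{\bm x}$, and Lemma \ref{Tree}-6) to ${\bm y}_2$ and to ${\bm x}$ after ${\bm y}_1$. W.h.p., the ordinary leaves satisfy $\sum_s\{I_s({\bm y}_2)-I_s({\bm y}_1)\}\le O(\ln n)$.

Let $I^{(j)}$ and $I^{\rm end}$ be the sums of $I_s$ over the $j$-anchors and the end anchors. Since $I^{\rm end}({\bm y}_1)\ge0$, w.h.p.
\begin{align}
\ell({\bm x}|{\bm y}_1)-\ell({\bm x}|{\bm y}_2)\ge\sum_{j=1}^r\{I^{(j)}({\bm y}_1)-I^{(j)}({\bm y}_2)\}-I^{\rm end}({\bm y}_2)-O(\ln n). \label{Dec}
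\end{align}

{\it The scale.} Put $M:=n/D$, the asymptotic number of sentences in ${\bm x}$. Define $k_*$ by $3^{k_*}\le2^{-r}M<3^{k_*+1}$, and put $U:=2^{r+k_*}$. Then $U$ is of order $n^{\log_32}$, and
\begin{align}
M_k:=M(2/3)^k\in\big[(2/3)^{k-k_*}U,\ 3(2/3)^{k-k_*}U\big).
\end{align}
By Chernoff bounds, the following holds w.h.p.\ for all $k\le k_*+4h$. The numbers of retained sentences with $|w|\ge k$ in ${\bm x},{\bm y}_1,{\bm y}_2$ are within a factor two of $M_k$, $\alpha M_k$, $\alpha\omega M_k$, respectively. The numbers with $|w|=k$ are within a factor two of one third of these values. We work on this event.

{\it The cost of new sentences after ${\bm y}_1$.} Fix the least $i$ with $3^i\ge8(1+\alpha)$, and put $k_1:=k_*+i$. Condition on the positions and lengths of all sentences; their bits remain independent and fair. Define
\begin{align}
\sigma_j(u,w):=\bar u_{j+1}\cdots\bar u_r\,\langle\,\bar w\,\rangle\,\bar u_1\cdots\bar u_{j-1}11110000. \label{Sigma}
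\end{align}
This word is a suffix of the past of the repeated bit $u_j$, and it does not involve $u_j$.

Add the observations of ${\bm x}$ to those of ${\bm y}_1$ in temporal order. For a sentence with $|w|=k_1$, the word (\ref{Sigma}) is uniform over $2^{i-1}U$ values. At most $2(1+\alpha)(2/3)^iU$ of these have been used by earlier retained sentences. So the node (\ref{Sigma}) is still empty with conditional probability at least $1/2$.

In that case the new observation gives this node the value $W=1/q$, whatever its label and its more distant past. By (\ref{Rec}), the predictive law at the anchor then does not depend on $u_j$. With conditional probability at least $1/2$, the bit $u_j$ therefore costs at least $\ln2$. All costs are nonnegative, and ${\bm x}$ has at least $(2/3)^iU/6$ retained sentences with $|w|=k_1$. Azuma's inequality gives, w.h.p.,
\begin{align}
I^{(j)}({\bm y}_1)\ge c_\alpha U\quad(1\le j\le r),\qquad c_\alpha:=\frac{\ln2}{30}\Big(\frac23\Big)^i. \label{One}
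\end{align}

{\it The costs after ${\bm y}_2$.} Appendices \ref{a3} and \ref{a4} prove that, w.h.p.,
\begin{align}
I^{\rm end}({\bm y}_2)&\le Ch^2(3/2)^hU, \label{End}\\
I^{(j)}({\bm y}_2)&\le o_h(1)\,U\quad\text{uniformly in }1\le j\le r. \label{Key}
\end{align}
With (\ref{One})--(\ref{Key}), the right-hand side of (\ref{Dec}) is at least
\begin{align}
\{3^h(c_\alpha-o_h(1))-Ch^2(3/2)^h\}U-O(\ln n).
\end{align}
Fix $h$ so large that the coefficient of $U$ is positive. The Borel--Cantelli lemma yields the theorem.
\end{IEEEproof}

\begin{rem}
The pair in Theorem \ref{Wrong} depends on $\alpha$ and has many states. The statement is asymptotic, and we have not tried to make the effect appear at practical lengths. The same pair is classified consistently by the frequency rule of \cite{Ryabko}, so the failure belongs to the code and not to the sources.
\end{rem}

\appendices
\section{Proof of Lemma \ref{Tree}} \label{a1}
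1) We have $E_s=\Gamma(q\gamma)\Gamma(\gamma)^{-q}\prod_a\Gamma(n_s(a)+\gamma)/\Gamma(n_s+q\gamma)$. This is within a fixed power of $n_s+1$ of $\prod_an_s(a)!/n_s!$, which is at least $\hat E_s$. The upper bound is immediate.

2) The ratio of the new $W_s$ to the old one is an average of Dirichlet predictive probabilities. Each of them lies between $\gamma/(n_s+q\gamma)$ and $1$.

3) Since $\hat E_s\le\prod_a\hat E_{as}$ and $W_{as}\ge(1-g)E_{as}$, item 1) bounds $R_s$ by a polynomial in $n_s$. For the second claim, iterate (\ref{Rec}).

4) Iterating (\ref{Rec}) gives $W_s\ge\min\{g,1-g\}^{|T|}\prod_tE_t$. Now use 1).

5) Here $f(i)$ is the $i$th moment of a beta variable, so $f(i)f(j)\le f(i+j)$. The value $W_s$ is an average of products $\prod_tf(n_t)$ with $\sum_tn_t=n_s$. The order of $f$ follows from Stirling's formula.

6) The product of the predictive probabilities divided by $\prod_ip_i(a_i)$ is a nonnegative supermartingale that starts at one. Apply Markov's inequality.

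\section{Proof of (\ref{Far})} \label{a2}
We may assume $\delta\le1$. Put $\epsilon:=\delta/2$. It suffices to find centers $C_\theta$, independent of $m$, for which $\int P_\theta[\Delta(\hat P_{Z^m},C_\theta)>\epsilon]\,\mu(d\theta)$ is exponentially small in $m$. The uniform source is covered by (\ref{Dev}). The components with $B>\epsilon m/10$ have exponentially small total mass, so assume $B\le\epsilon m/10$.

If ${\bm z}$ is a concatenation of $l$ pieces ${\bm z}_i$, then for every stationary $S$,
\begin{align}
|{\bm z}|\,\Delta(\hat P_{\bm z},S)\le\sum_i|{\bm z}_i|\,\Delta(\hat P_{{\bm z}_i},S)+l. \label{Cat}
\end{align}
Indeed, each piece changes at most $k-1$ windows of length $k$, and $\sum_k2^{-k}(k-1)=1$. Condition on the shift, and let ${\bm z}'$ be the part of $Z^m$ made of complete blocks. Then $|{\bm z}'|\ge m/2$. By (\ref{Cat}), a deviation of $Z^m$ larger than $\epsilon$ forces a deviation of ${\bm z}'$ larger than $\epsilon/2$. There are three cases.
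\begin{itemize}
\item If $\delta_t+1/t\le\epsilon/2$, take $C_\theta=S$. By (\ref{Cat}), $\Delta(\hat P_{{\bm z}'},S)\le\delta_t+1/B$, so the deviation is impossible. This covers all but finitely many $t$.
\item For the remaining $t$ and large $B$, take $C_\theta=S$ again. Conditioning multiplies the probability of a block by at most $8/7$. By (\ref{Dev}), the deviation has probability at most $2(8/7)^{m/B}e^{-c_1\epsilon^2m/(8t)}$. This is uniformly exponentially small once $B$ exceeds a constant that depends on $\epsilon$.
\item Finitely many pairs $(t,B)$ are left. Take $C_\theta=P_\theta$. The chain of blocks has mixing time at most $2$, and one block changes $\Delta(\hat P_{{\bm z}'},P_\theta)$ by at most $4B/m$. The argument for (\ref{Dev}) gives an exponential bound that is uniform in $T$ and $S$.
\end{itemize}

\section{Proof of (\ref{End})} \label{a3}
Since $I_s({\bm y}_2)\le L_s({\bm y}_2\cup{\bm x})$, we may use Lemma \ref{Tree}-4). Put $k_2:=k_*-h$. Below the end anchors, take the smallest trees whose leaves include all the words
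\begin{align}
X\,\bar u\,\langle\,\bar w\,\rangle\,\bar u\,11110,\qquad X\in\{\bar0,\bar1,\square\},\quad|w|\le k_2.
\end{align}
Together they have at most $Cr2^{r+k_2}=C(3/2)^hU$ nodes. The displayed leaves are pure, because $X=\square$ in ${\bm x}$ and $X\ne\square$ in ${\bm y}_2$. There we let $p_t$ be a point mass.

Sentences with longer bodies fall into at most two further leaves for each $(u,w)$ with $|w|=k_2$. There we use $p_t(1)=1/\omega$ and $p_t(0)=1-1/\omega$. The total of $-\ln p_t(\text{label})$ is at most
\begin{align}
2M_{k_2}\ln\omega+2\alpha\omega M_{k_2}\cdot\frac2\omega\le Ch^2(3/2)^hU.
\end{align}
Finally, the at most $5\cdot2^{r+k}$ nonempty leaves associated with $|w|=k$ hold at most $2(1+\alpha\omega)M_k$ observations. By concavity of the logarithm,
\begin{align}
\sum_t\ln(n_t+1)\le\sum_{k\le k_2}5\cdot2^{r+k}\ln\big(1+3(1+\alpha\omega)3^{k_*-k}\big)\le Ch^22^{-h}U.
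\end{align}
Adding the three bounds gives (\ref{End}).

\section{Proof of (\ref{Key})} \label{a4}
Fix $j$ and put $k_3:=k_*+4h$. Below the $j$-anchors, take the smallest trees in which all $\sigma_j(u,w)$ with $|w|\le k_3$ are internal nodes. Their nonempty leaves are of two kinds. A {\it resolving leaf} $u_j\sigma_j(u,w)$ holds the sentences with key $u$ and body $w$, and is pure. An {\it overflow leaf} holds only sentences with $|w|>k_3$. By (\ref{Rec}), $I_s({\bm y}_2)\le\ln(1+R_s({\bm y}_2))+\sum_aI_{as}({\bm y}_2)$. Therefore
\begin{align}
I^{(j)}({\bm y}_2)\le\sum_{s\text{ internal}}\ln(1+R_s({\bm y}_2))+\sum_{t\text{ leaf}}I_t({\bm y}_2). \label{Sum}
\end{align}

Assign an internal node to the word $w$ spelled by the maximal run of complete data tokens just before its token $\rangle$. Assign a leaf to the word of its parent. At most $C2^r$ nodes are assigned to each $w$, and all their observations come from sentences whose body ends with $w$.

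\subsection{Good and Bad Words}
Put $M':=\alpha\omega M$ and $\lambda_k:=M'2^{-r}3^{-k}$. Then
\begin{align}
\lambda_k=3^{k_3-k}\lambda_{k_3},\qquad\alpha3^{h^2-4h}\le\lambda_{k_3}<3\alpha\,3^{h^2-4h}. \label{Lam}
\end{align}
As $h\to\infty$, $\lambda_{k_3}$ thus exceeds every fixed power of $r$.

Let $K_w$ count the bodies ending with $w$ among sentences $1,\ldots,\lceil2M'\rceil$ of the realization of ${\bm y}_2$ and sentences $1,\ldots,\lceil2M\rceil$ of the realization of ${\bm x}$. A node assigned to $w$ has at most $K_w$ observations. The variable $K_w$ is binomial, with mean at most $3\cdot2^r\lambda_{|w|}$ for large $h$.

For $a\in\{0,1\}$, let $N_a(u,w)$ count the indices $1\le i\le M'/4$ for which sentence $2i$ of ${\bm y}_2$ has key $u$ and body $w$, and the key of sentence $2i-1$ ends with $a$. These sentences are retained. The count is binomial with mean asymptotic to $\lambda_{|w|}/24$.

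Call a word $w$ of length $k\le k_3$ {\it good} if
\begin{align}
K_w\le2^{r+3}\lambda_k\quad\text{and}\quad N_a(u,w')\ge\lambda_k/100\ \text{ for all $a$, $u$, and }w'\in\{w,0w,1w\}.
\end{align}
By Chernoff bounds and (\ref{Lam}), $w$ is bad with probability at most $e^{-c\lambda_k}$ for large $h$.

\subsection{Contribution of Bad Words}
By Lemma \ref{Tree}-3), and by Lemma \ref{Tree}-4) with uniform $p_t$, each term of (\ref{Sum}) assigned to $w$ is at most $C(K_w+1)$. So the bad words contribute at most $C2^r\Phi$, where $\Phi:=\sum_{w\text{ bad}}(K_w+1)$. The Cauchy--Schwarz inequality and (\ref{Lam}) give
\begin{align}
2^r\,\mathbb{E}\Phi\le C2^r\sum_{k\le k_3}2^{r+k}\lambda_ke^{-c\lambda_k/2}\le o_h(1)\,U.
\end{align}

Let $\Phi'$ be the same sum with each term truncated at $\ln^3n$. Then $\Phi=\Phi'$ w.h.p. Indeed, there are $O(n)$ words. Those with $\lambda_{|w|}\ge\ln^2n$ are bad with probability at most $e^{-c\ln^2n}$, and for the others $K_w$ is binomial with mean $O(\ln^2n)$.

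Now $\Phi'$ is a function of $O(n)$ independent sentences. Changing one of them affects only the suffixes of its old and new bodies and of the next body. Only $O(\ln n)$ of these have length at most $k_3$, so $\Phi'$ changes by $O(\ln^4n)$. Since $U$ is of order $n^{\log_32}$ and $\log_32>1/2$, McDiarmid's inequality gives $\Phi'\le\mathbb{E}\Phi+4^{-r}U$ w.h.p. Hence the bad words contribute at most $o_h(1)U$.

\subsection{Contribution of Good Words}
Let $w$ be good and $k=|w|$.

{\it Internal nodes.} An internal node $s$ assigned to $w$ lies at most $9(r+1)$ levels above some $\sigma=\sigma_j(u,w')$ with $w'\in\{w,0w,1w\}$. The children $0\sigma$ and $1\sigma$ are pure with opposite labels, and each holds at least $\lambda_k/100$ observations of ${\bm y}_2$. Let $t$ run over the leaves of the smallest tree rooted at $s$ in which $\sigma$ is internal. This tree has at most $Cr$ nodes. For the data ${\bm y}_2$, the bound $p(0)p(1)\le1/4$ and Lemma \ref{Tree}-1) give
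\begin{align}
E_s\le4^{-\lambda_k/100}\prod_t\hat E_t,\qquad g\prod_aW_{as}\ge(K_w+2)^{-Cr}\prod_t\hat E_t.
\end{align}
By (\ref{Lam}), $R_s({\bm y}_2)\le e^{-\lambda_k/100}$ for large $h$. All internal nodes of good words therefore contribute at most $C2^{4h}Ue^{-\lambda_{k_3}/100}\le o_h(1)U$.

{\it Resolving leaves.} Let $t=u_j\sigma_j(u,w)$. All its observations have the same past back to the beginning of the sentence; call that node $t'$. Iterating (\ref{Rec}) along the path from $t$ to $t'$ gives
\begin{align}
W_t=(1-z)f(n_t)+z\prod_aW_{at'},
\end{align}
where $z\in(0,g]$ depends only on the length of the path. In ${\bm y}_2$ the letter before a sentence is the last bit of the previous key. So $0t'$ and $1t'$ hold $\lambda',\lambda''\ge\lambda_k/100$ observations of ${\bm y}_2$. Put $\lambda=\lambda'+\lambda''$, and let $n_t^x$ be the number of observations of ${\bm x}$ at $t$. By Lemma \ref{Tree}-5),
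\begin{align}
W_t({\bm y}_2)\le(1-z)f(\lambda)(1+C\lambda_k^{-\kappa}),\qquad W_t({\bm y}_2\cup{\bm x})\ge(1-z)f(\lambda+n_t^x).
\end{align}
Since $f(i)/f(i+1)=1+\kappa/(i+\gamma)$, it follows that $I_t({\bm y}_2)\le C(\lambda_k^{-\kappa}+n_t^x/\lambda_k)$. There are $2^{r+k}$ resolving leaves with $|w|=k$, and their counts $n_t^x$ sum to at most $2M_k=2^{r+k+1}\lambda_k/(\alpha\omega)$. All resolving leaves of good words thus contribute at most $C2^{4h}U(\lambda_{k_3}^{-\kappa}+\omega^{-1})\le o_h(1)U$.

{\it Overflow leaves.} Here $k=k_3$ and $\ln(K_w+2)\le Cr$. Lemma \ref{Tree}-2) gives $I_t({\bm y}_2)\le Crn_t^x$. The total is at most $CrM_{k_3}\le C(16/27)^hU$.

Every part of (\ref{Sum}) is at most $o_h(1)U$, uniformly in $j$. This proves (\ref{Key}).

\end{document}
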